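# Greedy Sensor Selection for Transmitter Localization: A Counterexample and a Short Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the problem of choosing $B$ sensors to decide among $m$ Gaussian hypotheses about a transmitter. The main theorem of Bhattacharya et al. states that their Auxiliary Greedy Algorithm (AGA) has error at most $0.37+0.63kP_{\rm err}(\mathrm{OPT})$ for some $k<m$. We show that this theorem is false, even for equal priors and independent noise, so it has no proof at full strength. With 16 hypotheses and $B=2$, AGA can have error at least $1/2$ while the optimal error is arbitrarily small.

We then give a short proof of a corrected theorem for independent noise and equal priors, with $k=m/2$. The claimed inequality holds at budget $B$ if its additive term $0.37$ is multiplied by $(m-1)/2$. It holds unchanged if AGA may select $\lceil B\ln(5m)\rceil$ sensors, and a factor of order $\log m$ is necessary for AGA in the worst case.

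## I. INTRODUCTION

A spectrum monitoring system can locate a transmitter by comparing sensor readings with the readings expected from each candidate location. Every active sensor uses energy and bandwidth, so one would like a small set of sensors that rarely leads to the wrong location.

Bhattacharya, Zhan, Maji, Gupta, Das and Djurić [1] model this task as a test among $m$ Gaussian hypotheses with a budget of $B$ sensors. Their algorithm, AGA, greedily reduces a sum of pairwise error probabilities. Their main result [1, Theorem 3] asserts that its output $\mathbf T$ satisfies

$$P_{\rm err}(\mathbf T)\le 0.37+0.63\,k\,P_{\rm err}(\mathrm{OPT}),\tag{1}$$

where $\mathrm{OPT}$ is an optimal set of at most $B$ sensors and $k<m$.

Our aim was a simpler proof of (1). That aim cannot be met as stated, because (1) is false. The positive result below is therefore weaker than the original claim, and we show why each weakening in budget and noise model is needed.

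**Our Contributions.**

1) We disprove (1), for every choice of $k\le m$, on instances with equal priors and identity covariance (Theorem 1).
2) For independent noise, we prove (1) with additive term $0.37(m-1)/2$, and we prove (1) itself when AGA runs for at least $B\ln(5m)$ steps (Theorem 2). Here $k$ bounds the ratio of the pairwise error sum to the true error at $\mathrm{OPT}$. For unequal priors, the result concerns AGA with pairwise tests that ignore the priors. The proof uses one sorting argument and the convexity of one function.
3) We show that the logarithmic factor is necessary for AGA, and that with correlated noise no budget depending only on $B$ and $m$ suffices. Unless P = NP, no other polynomial-time algorithm always attains (1) with $B$ sensors (Section III-D).

Theorem and appendix numbers from [1] refer to the extended version of the INFOCOM 2020 paper. We have not compared the text of the later journal version.

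## II. BACKGROUND AND MOTIVATION

**Problem Setting.** The hypotheses $H_0,\dots,H_{m-1}$, with $m\ge2$, have priors $\pi_i$. Under $H_i$, the readings of the sensor set $\mathbf S$ have distribution $N(\mathbf p_i,\Sigma)$, with $\Sigma$ positive definite. As in [1], the means are arbitrary. For $\mathbf T\subseteq\mathbf S$, let $f_i$ be the density of the readings of $\mathbf T$ under $H_i$. The maximum a posteriori (MAP) rule has accuracy and error

$$O_{\rm acc}(\mathbf T)=\int\max_i\pi_if_i,\qquad P_{\rm err}(\mathbf T)=1-O_{\rm acc}(\mathbf T).$$

The set $\mathrm{OPT}$ minimizes $P_{\rm err}$ among sets of at most $B\ge1$ sensors.

**Auxiliary Function.** Let $Q$ be the standard normal tail function. Put

$$\varphi(q)=Q(\sqrt q/2),\qquad q_{ij}(\mathbf T)=(\mathbf p_i-\mathbf p_j)_{\mathbf T}^{\top}\,\Sigma_{\mathbf T}^{-1}\,(\mathbf p_i-\mathbf p_j)_{\mathbf T},$$

where the subscript $\mathbf T$ restricts to the selected sensors and $q_{ij}(\emptyset)=0$. Under $H_i$, the variable $\ln(f_j/f_i)$ is $N(-q_{ij}/2,\,q_{ij})$. Hence the test that picks the larger of $f_i,f_j$, breaking ties by a fair coin, errs with probability $\varphi(q_{ij})$ under either hypothesis. The auxiliary objective is $O_{\rm aux}=1-U$, where

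$$U(\mathbf T)=\sum_{i<j}(\pi_i+\pi_j)\,\varphi\big(q_{ij}(\mathbf T)\big),\qquad U(\emptyset)=\frac{m-1}{2}.\tag{2}$$

This pairwise test is the one used in the calculations of [1, Eq. (8) and Appendix C]. For equal priors it is also the pairwise MAP test. For unequal priors one could instead shift its threshold by the priors, and we make no positive claim about that variant. All our counterexamples have equal priors, so they apply to both versions.

**Auxiliary Greedy Algorithm (AGA).** Start with $\mathbf T_0=\emptyset$. Obtain $\mathbf T_{t+1}$ from $\mathbf T_t$ by adding a sensor that minimizes the resulting value of $U$, with ties broken arbitrarily. If no sensor remains, put $\mathbf T_{t+1}=\mathbf T_t$. The output for budget $B$ is $\mathbf T_B$.

**The Gap in the Original Argument.** The proof in [1, Appendix F] starts from $O_{\rm aux}(\mathbf T_B)\ge0.63\,O_{\rm aux}(\mathrm{OPT})$. The greedy theorem behind this step [2] bounds the *gain over the empty set*, so it yields this inequality when $O_{\rm aux}(\emptyset)\ge0$. But (2) gives $O_{\rm aux}(\emptyset)=(3-m)/2$, which is negative for $m\ge4$. The step also needs submodularity, which can fail for correlated noise.

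## III. PERFORMANCE OF THE AUXILIARY GREEDY ALGORITHM

We first compare $U$ with the true error. We then give the counterexample, the corrected guarantee, and the limits on further repair.

### A. Error and the Auxiliary Function

Sorting the numbers $\pi_if_i(\mathbf x)$ at each point $\mathbf x$ gives the following lemma, proved in Appendix A.

**Lemma 1.** *For every set $\mathbf T$,*

$$P_{\rm err}(\mathbf T)\le U(\mathbf T)\qquad\text{and}\qquad P_{\rm err}(\mathbf T)\le\frac{1+U(\mathbf T)}{3}.$$

*If the priors are equal, then also $U(\mathbf T)\le\frac m2P_{\rm err}(\mathbf T)$.*

### B. Counterexample to the Claimed Bound

We divide the hypotheses into $B$ groups. Each group has one sensor that resolves it completely. We also provide *decoys*, each of which reveals one bit about two groups. The best decoy always separates slightly more pairs than any complete sensor, so AGA keeps choosing decoys. Appendix B gives the count.

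**Theorem 1.** *Let $B\ge2$ be even, $n\ge1$ an integer, and $\varepsilon>0$. There is an instance with $m=B2^n$ equally likely hypotheses and $\Sigma=I$ such that $P_{\rm err}(\mathrm{OPT})\le\varepsilon$, while every run of AGA satisfies*

$$O_{\rm acc}(\mathbf T_t)\le2^{\lceil 2t/B\rceil-n}\qquad(1\le t\le nB/2).$$

Take $\varepsilon=0.1/m$. For every $k\le m$, the right side of (1) is then at most $0.433$. With $B=2$ and $n=3$, so that $m=16$, AGA has error at least $1/2$. **Thus (1) is false.**

The loop printed in [1, Algorithm 1] selects $B+1$ sensors, and taking $n=4$ refutes that reading too. Changing the constant $0.37$ to any other constant below 1 does not help: for $B=2$ and $n\ge2$, the accuracy of AGA is at most $8/m$.

### C. Corrected Guarantee for Independent Noise

With independent noise, each $q_{ij}$ is a sum over sensors. Convexity of $\varphi$ then gives the one property of $U$ that the greedy analysis needs. The proof is in Appendix C.

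**Lemma 2.** *If $\Sigma$ is diagonal, then $U$ is nonincreasing, and for all $\mathbf T,\mathbf A\subseteq\mathbf S$,*

$$U(\mathbf T)-U(\mathbf A)\le\sum_{s\in\mathbf A}\big[U(\mathbf T)-U(\mathbf T\cup\{s\})\big].$$

The two lemmas yield the corrected theorem, proved in Appendix D.

**Theorem 2.** *Let $\Sigma$ be diagonal, let AGA use the function $U$ of (2), and let $k$ satisfy $U(\mathrm{OPT})\le kP_{\rm err}(\mathrm{OPT})$. For equal priors, $k=m/2$ always qualifies. Then*

$$P_{\rm err}(\mathbf T_t)\le0.37\,\frac{m-1}{2}+0.63\,k\,P_{\rm err}(\mathrm{OPT})\qquad\text{for }t\ge B,\tag{3}$$

$$P_{\rm err}(\mathbf T_t)\le0.37+\frac k3\,P_{\rm err}(\mathrm{OPT})\qquad\text{for }t\ge B\ln(5m).\tag{4}$$

*In both bounds, $\mathrm{OPT}$ has budget $B$.*

Under these assumptions, (3) gives the original claim (1) for $m\le3$, but it is vacuous for $m\ge7$. Bound (4) gives (1) for every $m$, with $1/3$ in place of $0.63$, at the price of more sensors.

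The parameter $k$ is evaluated at $\mathrm{OPT}$. This is where [1, Appendix F] uses it, although [1, Lemma 3] introduces it for the sets chosen by AGA.

### D. Limits of Further Repair

**Number of Sensors.** In Theorem 1, AGA has error at least $1/2$ for all

$$1\le t\le\frac B2\Big(\log_2\frac mB-1\Big).$$

So for fixed even $B$ and $m\to\infty$, the number of steps in (4) is optimal for AGA up to a factor $2\ln2+o(1)$.

**Correlated Noise.** The assumption that $\Sigma$ is diagonal cannot be dropped, as we show in Appendix E.

**Proposition 1.** *For every $t\ge1$, there is an instance with two equally likely hypotheses, correlated noise and $B=2$, in which $P_{\rm err}(\mathrm{OPT})<0.01$ and $P_{\rm err}(\mathbf T_t)>0.48$.*

For two equally likely hypotheses, $O_{\rm aux}=O_{\rm acc}$. The case $t=2$ therefore also refutes the 63% guarantee of [1, Theorem 2] for general $\Sigma$.

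**Other Algorithms.** Replacing AGA does not restore the original budget. The proof is in Appendix F.

**Proposition 2.** *Unless P = NP, no deterministic polynomial-time algorithm selects at most $B$ sensors satisfying (1) with $k=m$ on all instances with equal priors and $\Sigma=I$.*

## IV. RELATED WORK

**Greedy Selection.** The model, the algorithm, and the idea of applying submodularity to pairwise errors are due to [1]. The recurrence in Appendix D is the standard argument of Nemhauser, Wolsey and Fisher [2]. Running a greedy algorithm for logarithmically more steps is familiar from submodular covering [3]. Coutino, Chepuri and Leus [4] discuss the failure of submodularity, and of greedy selection, in Gaussian detection with correlated noise. Proposition 1 is an instance of that known phenomenon.

**Pairwise Error Bounds.** Garber and Djouadi [5] bound the Bayes error by pairwise risks. The first and last inequalities of Lemma 1 are known; see [6, Eq. (8)]. We reprove them because the same sorting step also gives the middle inequality.

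**Test Cover.** When the noise is negligible and priors are equal, AGA behaves like the pair-separating greedy algorithm for the test cover problem. The logarithmic behavior of that algorithm is well studied [7], [8]. The closest construction to ours is Cui's [8, Section 4.1], in which tests that read single bits narrowly beat the optimal tests. Theorem 1 uses the same mechanism to bound MAP accuracy at a given budget. Proposition 2 applies a standard squaring step to Feige's hardness theorem [9].

## V. CONCLUSION

The guarantee (1) fails even for equal priors and independent noise. In that setting, a short argument restores it with $\lceil B\ln(5m)\rceil$ sensors, and AGA needs a logarithmic factor in the worst case. Our counterexamples use specially constructed means and do not contradict the experiments in [1]. We leave open whether realistic propagation models permit a useful guarantee at budget $B$.

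# Appendix

## APPENDIX A: PROOF OF LEMMA 1

Let $V=\sum_{i<j}\int\min(\pi_if_i,\pi_jf_j)$. Each integral is the least prior-weighted error of any test between $H_i$ and $H_j$. Hence $V\le U$, with equality for equal priors.

At each point, sort the numbers $\pi_if_i$ as $a_1\ge\dots\ge a_m$. Then

$$1=\int\sum_{r\ge1}a_r,\qquad P_{\rm err}=\int\sum_{r\ge2}a_r,\qquad V=\int\sum_{r\ge2}(r-1)a_r.$$

So $P_{\rm err}\le V\le U$. Since $a_1+2a_2\ge3a_2$, we also have

$$1+U\ge1+V=\int\sum_{r\ge1}ra_r\ge3P_{\rm err}.$$

Finally, the weights $1,\dots,m-1$ increase and have mean $m/2$, while $a_2,\dots,a_m$ are nonincreasing. Chebyshev's sum inequality gives $V\le\frac m2P_{\rm err}$. $\square$

## APPENDIX B: PROOF OF THEOREM 1

**Labeled Instances.** Take equal priors. Let each sensor $s$ assign an integer label $\ell_s(i)$ to each hypothesis, and let it report $L\,\ell_s(i)$ plus independent $N(0,1)$ noise. Given $0<\delta<1$, choose $L>0$ with $m^2Q(L/2)\le\delta$.

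A set $\mathbf T$ partitions the hypotheses into classes that have the same labels on $\mathbf T$. Let $C(\mathbf T)$ be the number of classes, and $M(\mathbf T)$ the number of unordered pairs lying in a common class. Then

$$O_{\rm acc}(\mathbf T)\le\frac{C(\mathbf T)}m,\qquad M(\mathbf T)\le mU(\mathbf T)\le M(\mathbf T)+\delta.\tag{5}$$

The first bound holds because there are only $C(\mathbf T)$ distinct densities, each with integral 1. For the second, write $mU=2\sum_{i<j}\varphi(q_{ij})$. A pair within a class contributes 1, and any other pair contributes at most $2Q(L/2)$.

Since $M$ is an integer and $\delta<1$, (5) shows that AGA always adds a sensor that minimizes $M$. By Lemma 1, it also shows that $M(\mathbf T)=0$ implies $P_{\rm err}(\mathbf T)\le\delta/m$.

**Construction.** Take $\delta=\min(\varepsilon,1/2)$. The hypotheses are the pairs $(g,z)$, with *group* $g\in\{0,\dots,B-1\}$ and $z\in\{0,\dots,2^n-1\}$. Write $z_1,\dots,z_n$ for the bits of $z$. Pair the groups into $B/2$ *blocks*. There are two kinds of sensors:

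- For each group $h$, a *complete* sensor has label $2^ng+z\cdot\mathbf 1[g=h]$.
- For each block $b$ and each $l\in\{1,\dots,n\}$, a *decoy* has label $2^ng+z_l\cdot\mathbf 1[g\in b]$.

The $B$ complete sensors separate all pairs, so $P_{\rm err}(\mathrm{OPT})\le\varepsilon$.

**The Choices of AGA.** Every sensor separates all pairs from different groups. To compare candidates, it therefore suffices to count pairs within groups.

Suppose that AGA has so far chosen only decoys, $j_b$ of them from block $b$. Each group of block $b$ is then split into $2^n/c_b$ classes of size $c_b=2^{n-j_b}$. A complete sensor for a group in $b$ newly separates

$$\frac{2^n}{c_b}\binom{c_b}2=2^{n-1}(c_b-1)$$

such pairs. An unused decoy of $b$ exists when $c_b\ge2$. It halves every class in both groups, so it newly separates

$$2\cdot\frac{2^n}{c_b}\Big(\frac{c_b}2\Big)^2=2^{n-1}c_b$$

such pairs. As long as any decoy remains, AGA must therefore choose a decoy from a block with largest $c_b$, that is, with smallest $j_b$.

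By induction, for $1\le t\le nB/2$, the set $\mathbf T_t$ consists of decoys and the numbers $j_b$ differ by at most one. Hence $j_b\le\lceil2t/B\rceil$ and $C(\mathbf T_t)\le B2^{\lceil2t/B\rceil}$. The first bound in (5) completes the proof. $\square$

## APPENDIX C: PROOF OF LEMMA 2

The function $\varphi$ is continuous on $[0,\infty)$. Its derivative

$$\varphi'(q)=-\frac{e^{-q/8}}{4\sqrt{2\pi q}}$$

is negative and increasing for $q>0$, so $\varphi$ is decreasing and convex.

Fix a pair $i<j$. Since $\Sigma$ is diagonal, $q_{ij}(\mathbf T)=\sum_{s\in\mathbf T}w_s$ with $w_s=(p_{is}-p_{js})^2/\Sigma_{ss}\ge0$. This shows that $U$ is nonincreasing.

Put $q=q_{ij}(\mathbf T)$ and $h(w)=\varphi(q)-\varphi(q+w)$. The function $h$ is concave with $h(0)=0$, hence subadditive. Therefore

$$\varphi(q)-\varphi\big(q_{ij}(\mathbf A)\big)\le\varphi(q)-\varphi\big(q_{ij}(\mathbf T\cup\mathbf A)\big)=h\Big(\sum_{s\in\mathbf A\setminus\mathbf T}w_s\Big)\le\sum_{s\in\mathbf A\setminus\mathbf T}h(w_s).$$

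Multiply by $\pi_i+\pi_j$ and sum over pairs. $\square$

## APPENDIX D: PROOF OF THEOREM 2

Put $u=U(\mathrm{OPT})$ and $D_t=U(\mathbf T_t)-u$. No single sensor reduces $U(\mathbf T_t)$ by more than the greedy gain $D_t-D_{t+1}\ge0$. Lemma 2 with $\mathbf A=\mathrm{OPT}$ thus gives $D_t\le B(D_t-D_{t+1})$, that is, $D_{t+1}\le(1-1/B)D_t$. Since $D_0=\frac{m-1}2-u\ge0$, we obtain

$$U(\mathbf T_t)\le u+e^{-t/B}\Big(\frac{m-1}2-u\Big).$$

If $t\ge B$, then $e^{-t/B}<0.37$, and Lemma 1 gives

$$P_{\rm err}(\mathbf T_t)\le U(\mathbf T_t)\le0.37\,\frac{m-1}2+0.63\,u.$$

If $t\ge B\ln(5m)$, then $U(\mathbf T_t)\le u+0.1$, and Lemma 1 gives

$$P_{\rm err}(\mathbf T_t)\le\frac{1.1+u}3\le0.37+\frac u3.$$

Substituting $u\le kP_{\rm err}(\mathrm{OPT})$ proves (3) and (4). For equal priors, Lemma 1 allows $k=m/2$. $\square$

## APPENDIX E: PROOF OF PROPOSITION 1

Let $Z\sim N(0,3600t)$ and $W_0,\dots,W_t\sim N(0,1)$ be independent. Under $H_i$, for $i\in\{0,1\}$, let the sensors $a,b,1,\dots,t$ report

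$$x_a=6i+Z+W_0,\qquad x_b=Z,\qquad x_s=\frac{i}{10\sqrt t}+W_s\quad(1\le s\le t).$$

Here $P_{\rm err}=U=\varphi(q_{01})$, so AGA greedily maximizes $q_{01}$. The pair $\{a,b\}$ determines $6i+W_0$, so $P_{\rm err}(\mathrm{OPT})\le Q(3)<0.01$.

While neither $a$ nor $b$ is selected, adding $a$ increases $q_{01}$ by $36/(3600t+1)$, and adding $b$ increases it by 0. Adding a numbered sensor increases it by the larger amount $1/(100t)$. So $\mathbf T_t=\{1,\dots,t\}$, and $P_{\rm err}(\mathbf T_t)=Q(0.05)>0.48$. $\square$

## APPENDIX F: PROOF OF PROPOSITION 2

We use Feige's theorem in the gap form given by its proof [9, Section 5]. For each fixed $\eta>0$, given subsets of a finite set $E$ and an integer $B$, it is NP-hard to distinguish these two cases:

- some $B$ of the subsets cover $E$;
- every $B$ of them cover at most a fraction $1-1/e+\eta$ of $E$.

Choose $\eta$ so that this fraction is $2/3$.

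Build a labeled instance as in Appendix B. Its $m=16|E|^2$ hypotheses are the tuples $(v,z,v',z')$ with $v,v'\in E$ and $z,z'\in\{0,1,2,3\}$. Each subset $A$ gives a sensor whose label is an integer in $[0,m)$ encoding

$$\big(v,\ z\cdot\mathbf 1[v\in A],\ v',\ z'\cdot\mathbf 1[v'\in A]\big).$$

Take $L=2m$ and $\delta=0.01$, which is allowed because $m^2Q(m)\le m^2e^{-m^2/2}\le0.01$. The instance has polynomial size.

If the subsets in $\mathbf T$ cover a fraction $\alpha$ of $E$, then $C(\mathbf T)\le|E|^2(1+3\alpha)^2$. In the second case, (5) therefore gives $P_{\rm err}(\mathbf T)\ge7/16$ for every set of at most $B$ sensors, and more generally for every $\mathbf T$ with $\alpha\le2/3$.

In the first case, a cover separates all pairs, so $P_{\rm err}(\mathrm{OPT})\le0.01/m$. The right side of (1) with $k=m$ is then below $0.38<7/16$. Any set satisfying (1) must thus cover more than $2/3$ of $E$. Checking the coverage of the algorithm's output would distinguish the two cases in polynomial time. $\square$
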